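# On Convergence of the Delay and Extrapolate Method in Closed Loop: Three Delay Taps Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

***Abstract*—The delay and extrapolate method estimates the misalignment of an adaptive filter from $L_1$ extra taps whose true values are zero. Its purpose is to control the learning rate, but its accuracy has been analyzed only with the learning rate held fixed. In this paper, we analyze the closed loop, without assuming that successive input vectors are independent. For bounded, weakly dependent inputs of arbitrary spectrum, we prove that three delay taps make the filter converge almost surely, with squared error of the optimal order $1/t$, and we identify the limit law. One or two taps do not give this rate, even for white input. For white input and $L_1\ge5$, the limiting mean misalignment under the best loop gain is exactly $(L_1-2)/(L_1-4)$ times the Cramér–Rao bound, for every filter length. Feedback also biases the estimator, by exactly the factor $1-4/L_1$.**

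## I. Introduction

An adaptive filter learns an unknown impulse response from a stream of input and output samples. In audio echo cancellation the response is long, which favors inexpensive updates such as least mean squares (LMS) and normalized LMS (NLMS). These updates work best with a learning rate that decreases in step with the misalignment, the squared distance between the filter and the true response [1], [2]. For memoryless inputs, Jalali, Nuzman and Sun [3] obtained an $O(1/t)$ error with a rule of this kind, tuned from the true misalignment.

Since the misalignment is not observable, Yamamoto and Kitayama [4] proposed adding a few artificial delay taps and extrapolating from the error seen on them. Their method has become a standard tool for step-size control [1], [5]. Wu, Jalali and Nuzman [6] showed that, for LMS with a fixed learning rate and independent input vectors, the steady-state estimate is unbiased for white input and nearly so for correlated Gaussian input at small learning rates.

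A fixed learning rate leaves open whether the method works when it is used for control. The delay taps then determine their own rate of change. If they drift toward zero by chance, adaptation slows down although the other taps may be far from correct. Freezing of this kind is a known concern after echo path changes [1]. With colored input, the error can also lie in a slow mode that the delay taps never see. Performance analyses of variable step-size algorithms commonly treat the step size as independent of the filter error [7], [8], which removes the feedback in question. Rigorous stability results for data-dependent step sizes [9] concern boundedness and do not exclude freezing. We know of no convergence proof for the closed loop.

This paper gives one. Three delay taps prevent permanent freezing, always see the slowest modes, and yield the rate $1/t$ with no knowledge of the input spectrum. The number three cannot be reduced. Other algorithms, such as iterate averaging [10], also attain this rate. The contribution here is to establish it for the delay and extrapolate loop, and to compute exactly what a finite number of delay taps costs.

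Section II specifies the model and the algorithm. Section III states the convergence results, and Section IV gives the exact accuracy for white input. Section V evaluates the resulting formulas, and Section VI concludes. All proofs are in the appendices.

## II. Background

### A. System model

The filter has $L=L_1+L_2$ taps, with $L_1,L_2\ge1$. Subscripts $1$ and $2$ denote the first $L_1$ and last $L_2$ entries of a vector. We observe
$$y_t=\mathbf x_t^T\mathbf w^*+z_t,\qquad \mathbf w^*_1=\mathbf 0, \tag{1}$$
where the $z_t$ are i.i.d. $\mathcal N(0,\sigma_z^2)$, independent of the input, and $\sigma_z>0$. The main case is the *sequence model*, $\mathbf x_t=[x_{t+L_1},\dots,x_{t-L_2+1}]^T$.

Let $\mathrm E_t$ denote expectation given $(\mathbf x_s,z_s)_{s<t}$. We assume that there is a positive definite Toeplitz matrix $\mathbf R$, with eigenvalues $\lambda_1\le\dots\le\lambda_L$, such that the following hold for $\mathbf A_t=\mathbf x_t\mathbf x_t^T-\mathbf R$.

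- **(A1)** $\|\mathbf x_t\|$ is bounded by a constant.
- **(A2)** $\|\mathrm E_t\mathbf A_{t+j}\|\le\varphi_j$ for a deterministic summable sequence $(\varphi_j)_{j\ge0}$.
- **(A3)** Let $\mathbf S_{t,N}=\sum_{j=0}^{N-1}\mathbf A_{t+j}$. For each $\mathbf v$, the matrix $N^{-1}\mathrm E_t[\mathbf S_{t,N}\mathbf v\mathbf v^T\mathbf S_{t,N}]$ converges as $N\to\infty$ to a deterministic matrix $\boldsymbol\Gamma(\mathbf v)$, uniformly in $t$ and in the past.

These assumptions hold in the sequence model for every stable ARMA source with bounded i.i.d. innovations. Indeed, replacing the past innovations by independent copies changes $\mathbf A_{t+j}$ by a geometrically small amount. They also hold for bounded i.i.d. vectors with covariance $\mathbf R$.

### B. Closed-loop delay-and-extrapolate algorithm

Let $\mathbf e_t=\mathbf w_t-\mathbf w^*$. The misalignment and its estimate are
$$\Delta_t=\|\mathbf e_{t,2}\|^2,\qquad \hat\Delta_t=\frac{L_2}{L_1}\|\mathbf w_{t,1}\|^2=\frac{L_2}{L_1}\|\mathbf e_{t,1}\|^2 .$$
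For constants $\kappa,\delta>0$, the algorithm is
$$\mathbf w_{t+1}=\mathbf w_t+\mu_t(y_t-\mathbf x_t^T\mathbf w_t)\mathbf x_t, \tag{2}$$
$$\mu_t=\frac{c_t}{1+c_t(\|\mathbf x_t\|^2+\delta)},\qquad c_t=c(\mathbf w_t),\qquad c(\mathbf v)=\frac{\|\mathbf v_1\|^2}{\kappa\sigma_z^2}. \tag{3}$$

With $\kappa=L_1$ we have $c_t=\hat\Delta_t/(L_2\sigma_z^2)$. Up to the regularizer $\delta$, this is the classical optimal NLMS step size [1], [2] with $\hat\Delta_t$ in place of $\Delta_t$. Throughout, we assume (A1)–(A3) and
$$\kappa>L_1/2,\qquad \mathbf w_{0,1}\ne\mathbf 0. \tag{4}$$
The algorithm uses only the product $\kappa\sigma_z^2$, so an upper bound on the noise power suffices to meet the first condition. The second is needed for the filter to move at all. Otherwise $\mathbf w_0$ is an arbitrary fixed vector.

## III. Convergence analysis of filter coefficients

The first result excludes both divergence and permanent freezing.

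**Theorem 1.** *If $L_1\ge3$, then almost surely $\sum_t\mu_t=\infty$ and $\mathbf w_t\to\mathbf w^*$.*

The proof is in Appendix A. To describe the rate, let $\mathbf B$ be a standard Brownian motion in $\mathbb R^L$, and consider
$$d\mathbf Y=\big(\tfrac12 I-c(\mathbf Y)\mathbf R\big)\mathbf Y\,ds+\sigma_z\,c(\mathbf Y)\mathbf R^{1/2}d\mathbf B \tag{5}$$
on the set $\mathcal O=\{\mathbf v:\mathbf v_1\neq\mathbf 0\}$.

**Theorem 2.** *If $L_1\ge3$, then (5) has a unique invariant probability law $\pi$ on $\mathcal O$, and*
$$\sqrt t\,(\mathbf w_t-\mathbf w^*)\ \Rightarrow\ \pi. \tag{6}$$
*Moreover, there is a constant $C$ such that, almost surely, for all large $t$,*
$$(\log t)^{-C}\le t\|\mathbf e_{t,1}\|^2\le t\|\mathbf e_t\|^2\le(\log t)^C. \tag{7}$$

By ellipticity $\pi$ has a density. Thus $t\Delta_t$ and $\hat\Delta_t/\Delta_t$ both have limit laws on $(0,\infty)$, and the estimate stays of the correct order as the error vanishes. The input enters $\pi$ only through $\mathbf R$. Independent input vectors therefore predict the limit in the sequence model exactly.

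A deterministic learning rate $a/t$ gives squared error of order $1/t$ only when $2a\lambda_1>1$ [11], so choosing it requires spectral information. The loop finds this scale by itself.

**Corollary 1.** *If $L_1\ge3$, then almost surely*
$$\frac1{2\lambda_3}\le\liminf_{t\to\infty}\frac{\sum_{s<t}\mu_s}{\log t}\le\limsup_{t\to\infty}\frac{\sum_{s<t}\mu_s}{\log t}\le\frac1{(2-L_1/\kappa)\lambda_1}. \tag{8}$$

Theorem 2 and Corollary 1 are proved in Appendix B. They rely on a consequence of the Toeplitz structure (Lemma 1): for any mode hidden from the delay taps, there are $L_1$ visible modes that are at least as slow.

The hypothesis $L_1\ge3$ in Theorem 2 cannot be weakened.

**Theorem 3.** *Let $\mathbf R=\sigma_x^2I$. If $L_1\le2$, then $t\|\mathbf e_t\|^2$ is not bounded in probability. If $L_1=1$, then almost surely*
$$\|\mathbf e_t\|^2\ge t^{-2\kappa/(2\kappa+1)-o(1)}. \tag{9}$$

With one tap and the usual choice $\kappa=1$, the squared error decays no faster than $t^{-2/3}$. Intuitively, the delay taps move like a time-changed Brownian motion in $\mathbb R^{L_1}$, and only in three or more dimensions does it tend to stay away from the origin.

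## IV. Accuracy of delay and extrapolate in closed loop

For white input the means of the limit laws can be computed. Let $\Delta$ and $\hat\Delta$ have the limit laws of $t\Delta_t$ and $t\hat\Delta_t$. The benchmark is the asymptotic Cramér–Rao bound $\Delta_{\rm CR}=L_2\sigma_z^2/\sigma_x^2$, which least squares attains.

**Theorem 4.** *Let $\mathbf R=\sigma_x^2I$ and $L_1\ge3$. Then $\kappa^2\Delta_{\rm CR}/(L_1\hat\Delta)$ is chi-square with $2\kappa-L_1+4$ degrees of freedom, and*
$$\frac{\mathrm E[\hat\Delta]}{\Delta_{\rm CR}}=\frac{\kappa^2}{L_1(2\kappa-L_1+2)}. \tag{10}$$
*If $L_1\in\{3,4\}$, then $\mathrm E[\Delta]=\infty$. If $L_1\ge5$, then*
$$\frac{\mathrm E[\Delta]}{\Delta_{\rm CR}}=\frac{\kappa^2}{(L_1-4)(2\kappa-L_1+2)}. \tag{11}$$

Theorems 3 and 4 are proved in Appendix C. Dividing (10) by (11), and minimizing (11) over $\kappa$, gives the following.

**Corollary 2.** *For white input and $L_1\ge5$,*
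$$\frac{\mathrm E[\hat\Delta]}{\mathrm E[\Delta]}=1-\frac4{L_1},\qquad \min_{\kappa>L_1/2}\frac{\mathrm E[\Delta]}{\Delta_{\rm CR}}=\frac{L_1-2}{L_1-4}. \tag{12}$$
*The first identity holds for every admissible $\kappa$. The minimum is attained at $\kappa=L_1-2$.*

At a fixed learning rate the first ratio equals one [6]. In closed loop, small estimates persist longer than large ones because they slow the filter down.

## V. Numerical examples

The table evaluates (11) and (12). Its entries are values of the formulas, not simulation results, and none depends on $L_2$.

| $L_1$ | 5 | 6 | 10 | 20 | 30 |
|---|---|---|---|---|---|
| Excess over $\Delta_{\rm CR}$, $\kappa=L_1$ (dB) | 5.53 | 3.52 | 1.43 | 0.56 | 0.34 |
| Excess over $\Delta_{\rm CR}$, $\kappa=L_1-2$ (dB) | 4.77 | 3.01 | 1.25 | 0.51 | 0.32 |
| $\mathrm E[\hat\Delta]/\mathrm E[\Delta]$ | 0.20 | 0.33 | 0.60 | 0.80 | 0.87 |

For white input, twenty samples of delay bring this linear-complexity algorithm asymptotically within about half a decibel of least squares.

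## VI. Conclusion

Three delay taps guarantee global convergence of the delay and extrapolate loop at the optimal order, and fewer do not. For white input, five taps are needed for a finite limiting mean, and (12) gives the exact trade-off between delay and accuracy. These results are asymptotic in time, for a fixed response and bounded input. They do not bound the length of the transient, and they do not cover variants that normalize by a measured error power.

## APPENDIX A
## PROOF OF THEOREM 1

Lemmas 1–6 are stated and proved in Appendices D–F. They use the notation and identities below, but none of the theorems.

**Notation.** We drop boldface, write $k=L_1$, and rescale so that $\sigma_z=1$. The letters $C$ and $\beta$ denote large and small positive deterministic constants that may change from line to line, and $f\asymp g$ means $\beta g\le f\le Cg$. Let $P$ be the $k\times L$ matrix that selects the delay taps, and set
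$$\rho(e)=\|Pe\|,\qquad \ell(e)=\rho^{3/2}\|e\|^{-1/2},\qquad \rho_t=\rho(e_t),\qquad \mathcal B_t=\{|z_t|\le\rho_t^{-1/4}\}.$$
Then $c_t=\rho_t^2/\kappa$, $\Pr_t(\mathcal B_t^c)\le C\rho_t^4$, and
$$e_{t+1}=e_t+\mu_tx_t(z_t-x_t^Te_t). \tag{A.1}$$
If $\rho_t>0$, at most one value of $z_t$ gives $\rho_{t+1}=0$. Hence almost surely $e_t\in\mathcal O$ for all $t$.

For a positive definite matrix $\Sigma$, define
$$\mathcal L_\Sigma f=-(Re)^T\nabla f+\frac{\rho^2}{2\kappa}\mathrm{Tr}(\Sigma\nabla^2f),\qquad \mathcal L=\mathcal L_R .$$
The generator of (5) is $\mathcal Af=\frac12e^T\nabla f+c\,\mathcal Lf$.

A *gauge* is a function $\gamma$ on $\mathcal O$ such that $\beta\le\gamma\le C\|e\|/\rho$, and $\gamma(e')\asymp\gamma(e)$ whenever $\|e'-e\|\le\beta\ell(e)$. A smooth function $f>0$ on $\mathcal O$ is *$\gamma$-regular* if
$$\|\nabla f\|^2/f+\|\nabla^2f\|+\ell\|\nabla^3f\|\le C\gamma f/\rho^2. \tag{A.2}$$
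This implies $\|\nabla f\|\le Cf/\ell$, so products and real powers of $\gamma$-regular functions are $\gamma$-regular. A quadratic form that is at least $\beta\rho^2$ is regular for every gauge, including $\gamma=1$. For $\gamma$-regular $f$, the chain rule gives
$$q\,\mathcal L\log f\le\mathcal L(f^q)/f^q\le q\,\mathcal L\log f+Cq^2\gamma. \tag{A.3}$$

For $0\le\theta<2\lambda_1$, let $Q_\theta=\int_0^\infty\exp(\theta s)\exp(-sR)P^TP\exp(-sR)\,ds$. Then $RQ_\theta+Q_\theta R=\theta Q_\theta+P^TP$, so
$$\begin{aligned}\mathcal L(e^TQ_\theta e)&=-\theta\, e^TQ_\theta e-\big(1-\mathrm{Tr}(RQ_\theta)/\kappa\big)\rho^2,\\ \mathrm{Tr}(RQ_\theta)&=\mathrm{Tr}\big(PR(2R-\theta I)^{-1}P^T\big).\end{aligned} \tag{A.4}$$
In particular $\mathrm{Tr}(RQ_0)=k/2$, and the positive definite form
$$V=e^TR^{-1}e+\frac{2L}{2\kappa-k}\,e^TQ_0e\quad\text{satisfies}\quad\mathcal LV=-2\|e\|^2. \tag{A.5}$$

Lemma 4 converts bounds on $\mathcal L_\Sigma f$ into bounds on $\mathrm E_t[\hat f_{t+1}1_{\mathcal B_t}]$, where $\hat f_t\asymp f(e_t)$, valid while $e_t$ is in a ball $\mathcal N$. Given a starting time $T$, let $I_t$ be the indicator that $e_T\in\mathcal N$ and that $e_s\in\mathcal N$ and $\mathcal B_s$ hold for all $T\le s<t$. The same bounds then apply to the nonnegative process $\hat f_tI_t$, $t\ge T$.

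**Step 1: local convergence, for every $k\ge1$.** By (A.5) and Lemma 4 with $e^*=0$,
$$\mathrm E_t[\hat V_{t+1}1_{\mathcal B_t}]\le(1-\beta c_t)\hat V_t\qquad\text{when }e_t\in\mathcal N. \tag{A.6}$$
Let $\epsilon$ be small, and let $T$ be the first time that $\|e_T\|\le\epsilon$. On $\{T<\infty\}$, the process $\hat V_tI_t$ is a supermartingale starting below $C\epsilon^2$. The probability that $\|e_t\|^2I_t$ ever exceeds $\epsilon$ is therefore at most $C\epsilon$.

In $\mathcal N$ we have $\Pr_t(\mathcal B_t^c)\le Cc_t\hat V_t$. Summing (A.6) shows that the probability that some $\mathcal B_t$ fails while $I_t=1$ and $e_t\in\mathcal N$ is at most $C\epsilon^2$. Letting $\epsilon\to0$, we obtain, almost surely,
$$\liminf_t\|e_t\|=0\ \Longrightarrow\ e_t\to0\text{ and }\mathcal B_t\text{ holds for all large }t. \tag{A.7}$$

**Step 2: no freezing.** On the event $\sum c_t<\infty$, almost surely $\sum c_t|z_t|<\infty$ and $\mathcal B_t$ holds eventually, because the corresponding conditional expectations are summable. Since $\|e_{t+1}-e_t\|\le Cc_t(|z_t|+\|e_t\|)$, the sequence $e_t$ then converges to a point of $\ker P$.

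For each $e^*\in\ker P$, take $\Sigma$ as in Lemma 4 and the corresponding function $F$ from Lemma 2. The two lemmas give an open ball $\mathcal N$ about $e^*$ in which
$$\mathrm E_t[\hat F_{t+1}1_{\mathcal B_t}]\le(1+Cc_t)\hat F_t .$$
For every $T$, the process $\hat F_tI_t/\prod_{s<t}(1+Cc_s)$ is thus a nonnegative supermartingale, and is almost surely bounded.

Countably many of these balls cover $\ker P$. On the event $\sum c_t<\infty$, we therefore have $I_t\equiv1$ for one of the balls and some $T$, so that $F(e_t)$ is bounded. But $F(e_t)\ge\beta\rho_t^{-1/2}/\|e_t\|\to\infty$ on this event. Hence $\sum c_t=\infty$ almost surely. Since $\mu_t\asymp\min(c_t,1)$, also $\sum\mu_t=\infty$.

**Step 3.** Lemma 6 now gives $\liminf\|e_t\|=0$, and (A.7) completes the proof. □

## APPENDIX B
## PROOFS OF THEOREM 2 AND COROLLARY 1

**Tightness.** Let $\xi_t=\sqrt t\,e_t$. Take $U$ and $\alpha$ from Lemma 3, and put $W=V^\alpha+U$. Then
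$$W(\xi)\ge\beta\big(\|\xi\|^{2\alpha}+\rho(\xi)^{-2\alpha}\big), \tag{B.1}$$
so the sublevel sets of $W$ are compact in $\mathcal O$. For any positive $C$ and $\beta$, the function
$$h(\xi)=C\|\xi\|^{2\alpha}+c(\xi)\big(C\|\xi\|^{-2\alpha}-\beta\|\xi\|^{2\alpha}\big)-\beta U(\xi)$$
is bounded above on $\mathcal O$. For bounded $\xi$ this follows from $c(\xi)\le\|\xi\|^2/\kappa$. For large $\xi$, the middle term outweighs the first if $c(\xi)$ exceeds a suitable constant. Otherwise $\rho(\xi)$ is bounded, and $U(\xi)$ is at least a multiple of $\|\xi\|^{3\alpha}$.

In a ball about the origin, (A.6) with Jensen's inequality, and Lemmas 3 and 4, give
$$\mathrm E_t[\hat V_{t+1}^\alpha1_{\mathcal B_t}]\le(1-\beta c_t)\hat V_t^\alpha,\qquad \mathrm E_t[\hat U_{t+1}1_{\mathcal B_t}]\le\hat U_t+Cc_t\|e_t\|^{-2\alpha}.$$
Let $W_t=t^\alpha\hat V_t^\alpha+t^{-\alpha}\hat U_t\asymp W(\xi_t)$. Use $c_t=c(\xi_t)/t$, together with $(1+1/t)^\alpha\le1+\alpha/t$ and $(1+1/t)^{-\alpha}\le1-\alpha/(2t)$. This yields
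$$\mathrm E_t[W_{t+1}1_{\mathcal B_t}]\le\Big(1-\frac\alpha{4t}\Big)W_t+\frac{h(\xi_t)}t\le\Big(1-\frac\alpha{4t}\Big)W_t+\frac Ct. \tag{B.2}$$
Thus $\mathrm E_T[W_tI_t]\le W_TI_T+C$ for all $t\ge T$. By Theorem 1 and (A.7), $\Pr(I_t\equiv1)\to1$ as $T\to\infty$. Hence the laws of $\xi_t$ are tight in $\mathcal O$.

On the block $2^j\le t\le2^{j+1}$, the process $W_tI_t+C\sum_{s=t}^{2^{j+1}}1/s$ is a nonnegative supermartingale. It exceeds $j^2$ with conditional probability $O(j^{-2})$, given the past at time $T$. By Borel–Cantelli, $W(\xi_t)=O(\log^2t)$ almost surely, and (B.1) gives (7).

**Limit law.** We use the Foster–Lyapunov theorem [12, Theorems 2.1 and 6.1] in the following form. Suppose an elliptic diffusion with smooth coefficients on a connected open set has a smooth function $W\ge0$ with compact sublevel sets and $\mathcal AW\le-\beta W+C$. Then it does not explode, it has a unique invariant law $\pi$, and its transition kernels satisfy
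$$\|\mathcal P_s(\xi,\cdot)-\pi\|_{\rm TV}\le C(1+W(\xi))\exp(-\beta s).$$
This applies to (5) on $\mathcal O$, since homogeneity, (A.5) and Lemma 3 give $\mathcal AW\le-\frac\alpha4W+h$.

Let $\mathcal M$ be the set of subsequential limits of the laws of $\xi_t$. It is tight in $\mathcal O$. Suppose $\xi_{t_j}\Rightarrow\nu$, and fix $s>0$. Passing to a subsequence along which $\xi_{\lceil t_j\exp(-s)\rceil}$ converges in law, Lemma 5 gives $\nu=\nu'\mathcal P_s$ for some $\nu'\in\mathcal M$. By tightness, $\nu'\mathcal P_s\to\pi$ as $s\to\infty$, uniformly over $\nu'\in\mathcal M$. Hence $\nu=\pi$, which proves (6). □

**Proof of Corollary 1.** Let $u_t=\sum_{s<t}c_s$. Suppose that $f$ is $1$-regular and $\mathcal L\log f\le a$. Given $\epsilon>0$, apply (A.3) and Lemma 4 to $f^q$ with $q>0$ small. The resulting process, multiplied by $I_t\exp(-q(a+\epsilon)u_t)$, is a nonnegative supermartingale. By (A.7), for every $k\ge1$,
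$$\log f(e_t)\le(a+\epsilon)u_t+O(1)\quad\text{almost surely on }\{e_t\to0\}. \tag{B.3}$$

For $\theta=(2-k/\kappa)\lambda_1$, we have $\mathrm{Tr}(RQ_\theta)\le k\lambda_1/(2\lambda_1-\theta)=\kappa$. So by (A.4), the bound (B.3) applies to $f=e^TQ_\theta e$ with $a=-\theta$. By (D.4), it also applies to $f=1/J$ with $a=2\lambda_3$. Both $e^TQ_\theta e$ and $J$ lie between $\beta\rho^2$ and $C\|e\|^2$, so by (7) their logarithms at $e_t$ are asymptotic to $-\log t$. Since $\mu_t/c_t\to1$, the two inequalities give (8). □

## APPENDIX C
## PROOFS OF THEOREMS 3 AND 4

Rescale so that $R=I$. For any $k\ge1$, suppose that (5) has an invariant law on $\mathcal O$, and let $Y$ be the stationary solution. By Itô's formula, $Z=\kappa^2/\|Y_1\|^2$ satisfies
$$dZ=(2\kappa-k+4-Z)\,ds+2\sqrt Z\,db$$
for a scalar Brownian motion $b$. The unique invariant law of this square-root diffusion is chi-square with $2\kappa-k+4$ degrees of freedom. Therefore
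$$\mathrm E\|Y_1\|^2=\frac{\kappa^2}{2\kappa-k+2}. \tag{C.1}$$

Let $r=\|Y_2\|^2/\|Y_1\|^2$, and let $f$ be smooth with $f'$ compactly supported in $(0,\infty)$. The drift of (5) is radial and does not act on $r$. The Laplacian of $r$ is $2(L_2-(k-4)r)/\rho^2$, and $\|\nabla r\|^2=4r(1+r)/\rho^2$. Hence
$$\mathcal A[f(r)]=\frac{\|Y_1\|^2}{\kappa^2}\Big[(L_2-(k-4)r)f'(r)+2r(1+r)f''(r)\Big].$$
This is integrable by (C.1), and $f$ is bounded, so stationarity makes its mean zero. The finite measure $\nu(dr)=\mathrm E[\|Y_1\|^2;\,r\in dr]$ therefore satisfies
$$(2r(1+r)\nu)'=(L_2-(k-4)r)\nu$$
in distributions on $(0,\infty)$. It has no atom at zero, since $Y$ has a density. Solving the equation gives
$$\nu(dr)=K\,r^{L_2/2-1}(1+r)^{-(L_2+k-2)/2}\,dr,\qquad K>0. \tag{C.2}$$
This measure is finite only if $k\ge3$. In particular, *for $k\le2$ there is no invariant law on $\mathcal O$*.

**Proof of Theorem 4.** By Theorem 2, we may take $\hat\Delta=(L_2/k)\|Y_1\|^2$ and $\Delta=\|Y_2\|^2$. The claims about $\hat\Delta$ follow from the law of $Z$. Also $\mathrm E\|Y_2\|^2=\int r\,\nu(dr)$. After normalization, (C.2) is a beta prime law, whose mean is $L_2/(k-4)$ for $k\ge5$ and infinite for $k\in\{3,4\}$. Multiplying by the total mass (C.1) proves the theorem. □

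**Proof of Theorem 3.** The function $f=\rho^{-2}$ is $1$-regular, and $\mathcal Lf$ is a constant multiple of $f$. Lemma 4 gives $\mathrm E_t[\hat f_{t+1}1_{\mathcal B_t}]\le\hat f_t+C$ near the origin. Arguing as after (B.2), on the event $\{e_t\to0\}$,
$$(t\rho_t^2)^{-1}\text{ is bounded in probability, and is }O(\log^2t)\text{ almost surely}. \tag{C.3}$$

Let $k\le2$, and suppose that $t\|e_t\|^2$ is bounded in probability. Then $e_t\to0$ almost surely by (A.7), and (C.3) makes $\xi_t$ tight in $\mathcal O$. By Lemma 5, if $\nu$ is a subsequential limit law, so is every $\nu\mathcal P_s$. The averages $S^{-1}\int_0^S\nu\mathcal P_s\,ds$ are thus tight in $\mathcal O$. Since the diffusion is Feller, their limit points as $S\to\infty$ are invariant laws on $\mathcal O$, a contradiction.

Now let $k=1$. Then $\mathcal L\log\rho=-1-1/(2\kappa)$, while $\mathcal L\log\|e\|\ge-1$ because $L\ge2$. For any $\theta>2\kappa/(2\kappa+1)$, (B.3) applies to $\rho^\theta/\|e\|$ with $a<0$. So $\rho_t^\theta/\|e_t\|$ is bounded on $\{e_t\to0\}$, and (C.3) gives (9) on this event. On its complement, $\liminf\|e_t\|>0$ by (A.7), and (9) is immediate. □

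## APPENDIX D
## LYAPUNOV FUNCTION LEMMAS

Let $\mathcal H=\{e:P\exp(-sR)e=0\text{ for all }s\}$ be the subspace hidden from the delay taps, and let $\Pi$ be the orthogonal projection onto $\mathcal H^\perp$. Both subspaces are invariant under $R$, and $\rho\le\|\Pi e\|$. By analyticity, for each fixed $\tau>0$,
$$\int_0^\tau\|P\exp(-sR)e\|^2ds\asymp\|\Pi e\|^2\asymp e^TQ_\theta e. \tag{D.1}$$

The first lemma is the only place where the Toeplitz property is used. Shift arguments of this type are classical for Toeplitz eigenvectors; see, e.g., [13].

**Lemma 1.** *Orthonormal eigenvectors of $R$ for $\lambda_1,\dots,\lambda_k$ can be chosen in $\mathcal H^\perp$. Consequently $e^TRe\ge\lambda_k\|e\|^2$ on $\mathcal H$.*

*Proof:* Assume $\mathcal H\ne\{0\}$. Let $\lambda$ be the least eigenvalue of $R$ on $\mathcal H$, and let $\mathcal H'\subset\mathcal H$ be its eigenspace there, of dimension $d$. Choose a nonzero $v\in\mathcal H'$ whose first nonzero entry comes earliest. Its first $k$ entries vanish. For $0\le j\le k$, let $v^{(j)}$ be $v$ shifted $j$ places toward the first tap and padded with zeros.

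Put $T=R-\lambda I$. For $i\ge j$, the Toeplitz property gives $v^{(i)T}Tv^{(j)}=v^{(i-j)T}Tv=0$. The vectors $v^{(1)},\dots,v^{(k)}$ are independent modulo $\mathcal H'$, by the positions of their first nonzero entries. So the quadratic form of $T$ vanishes on a subspace of dimension $k+d$. By the Courant–Fischer theorem, $R$ has at least $k+d$ eigenvalues not exceeding $\lambda$. Exactly $d$ of them belong to $\mathcal H$, so at least $k$ belong to $\mathcal H^\perp$. □

The drift $-Re$ can carry the error directly toward $\ker P$, where adaptation stops. The next lemma builds a barrier by integrating along the future path of this drift.

**Lemma 2.** *Let $k\ge3$ and $\Sigma\succ0$. There are a continuous gauge $\gamma$, homogeneous of degree $0$, and a $\gamma$-regular function $F$, homogeneous of degree $-3/2$, such that*
$$F\ge\beta\rho^{-1/2}/\|\Pi e\|,\qquad \mathcal L_\Sigma F\le(C-\beta\gamma)F,$$
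*and $\gamma\to\infty$ as $\|\Pi e\|/\rho\to\infty$.*

*Proof:* For $p\in\mathbb R^k$ and $v\ge0$, put
$$D=\|p\|^2+v,\qquad\Phi(p,v)=vD^{-7/4}+\tfrac18D^{-3/4}.$$
The operator $\mathcal T=\frac12\mathrm{Tr}\,\nabla_p^2-k\partial_v$ satisfies $\mathcal TD^{-a}=2a(a+1)\|p\|^2D^{-a-2}$. Since $\|p\|^2v\le D^2/4$ and $k\ge3$,
$$\mathcal T\Phi=\Big(-k+\frac{77}8\frac{\|p\|^2v}{D^2}+\frac{21}{64}\frac{\|p\|^2}D\Big)D^{-7/4}\le-\frac14D^{-7/4}.$$
Define
$$p_s=(P\Sigma P^T/\kappa)^{-1/2}P\exp(-sR)e,\qquad v_s=k\int_0^s\|P\exp(-s'R)e\|^2ds',$$
and let $D_s,\Phi_s$ be the corresponding values of $D,\Phi$.

The operator $-(Re)^T\nabla$ maps $p_s$ to $\partial_sp_s$, and $v_s$ to $\partial_sv_s-k\rho^2$. For $s\le1$, we have $\nabla p_s=\nabla p_0+O(s)$, $\nabla v_s=O(\sqrt{sv_s})$ and $\nabla^2v_s=O(s)$. Also $\partial_p^i\partial_v^j\Phi=O(D^{-3/4-i/2-j})$. The chain rule therefore gives
$$\mathcal L_\Sigma\Phi_s=\partial_s\Phi_s+\rho^2\big[(\mathcal T\Phi)(p_s,v_s)+O(\sqrt s)D_s^{-7/4}\big].$$
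Fix $\tau>0$ so small that the bracket is at most $-\frac18D_s^{-7/4}$ for $s\le\tau$. Set
$$F=\int_0^\tau\Phi_s\,ds\asymp\int_0^\tau D_s^{-3/4}ds,\qquad m=\rho^{-3/2}+\rho^2\int_0^\tau D_s^{-7/4}ds,\qquad\gamma=\frac mF.$$
We have $\Phi_0\asymp\rho^{-3/2}$, and $\Phi_\tau\le C\|\Pi e\|^{-3/2}$ by (D.1). Integration in $s$ gives
$$\mathcal L_\Sigma F\le C\|\Pi e\|^{-3/2}-\beta m. \tag{D.2}$$

For $s\le s_0=\beta\rho/\|\Pi e\|$, we have $\|P\exp(-sR)e\|\asymp\rho$ and $D_s\asymp\rho^2$. For larger $s$, we have $D_s\ge v_{s_0}$. Hence
$$F\ge\beta\rho^{-1/2}/\|\Pi e\|,\qquad D_s\ge\beta\ell^2\quad(0\le s\le\tau). \tag{D.3}$$
The first bound and (D.2) give the drift inequality. The two bounds together give $\gamma\le C\|e\|/\rho$.

For every $K>0$,
$$D_s^{-3/4}\le K^{-1}\rho^2D_s^{-7/4}+K^{3/4}\rho^{-3/2}.$$
Taking $K=1$ gives $\gamma\ge\beta$. Using this inequality for $s\le s_1$, and (D.1) for $s>s_1$, gives
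$$1/\gamma\le CK^{-1}+Cs_1K^{3/4}+C(s_1)(\rho/\|\Pi e\|)^{3/2}.$$
Choosing $K$ large and then $s_1$ small proves the claimed limit of $\gamma$.

Each $\sqrt{D_s}$ is a seminorm in $e$, with a uniformly bounded Lipschitz constant. By (D.3), $D_s(e')\asymp D_s(e)$ when $\|e'-e\|\le\beta\ell(e)$, so $\gamma$ is a gauge. Finally, $\|\nabla^jF\|\le C\int_0^\tau D_s^{-3/4-j/2}ds$. This gives (A.2), using Cauchy–Schwarz for $j=1$ and (D.3) for $j=3$. □

**Lemma 3.** *Let $k\ge3$, and take $\gamma$ from Lemma 2 with $\Sigma=R$. There are $\alpha\in(0,1)$ and a $\gamma$-regular function $U$, homogeneous of degree $-2\alpha$, such that*
$$U\ge\beta(\|e\|/\rho)^{5\alpha}\|e\|^{-2\alpha},\qquad\mathcal LU\le-\beta\gamma U+C\|e\|^{-2\alpha}.$$

*Proof:* Let $\phi_1,\phi_2,\phi_3$ be the first three eigenvectors from Lemma 1. Set
$$\Lambda=\sum_{i=1}^3\frac{\phi_i\phi_i^T}{\lambda_i}+\frac{Q_0}{2\kappa},\qquad J=e^T\Lambda e\asymp\|\Pi e\|^2.$$
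The matrix $\Xi=R^{1/2}\Lambda R^{1/2}$ is a rank-three orthogonal projection plus a positive semidefinite matrix of trace $k/(4\kappa)<1/2$. Thus $\mathrm{Tr}\,\Xi-2\|\Xi\|\ge1/2$. Since $e^T\Lambda R\Lambda e\le\|\Xi\|J$, direct differentiation gives
$$\mathcal L\log J\ge-\frac{2\sum_i(\phi_i^Te)^2+\rho^2/(2\kappa)}J+\frac{\rho^2}{\kappa J}\big(\mathrm{Tr}\,\Xi-2\|\Xi\|\big).$$
The terms in $\rho^2$ have a nonnegative sum. By (D.1),
$$\mathcal L\log J\ge-2\lambda_3\Big(1-\frac{e^TQ_0e}{2\kappa J}\Big)\ge-2\lambda_3+\beta. \tag{D.4}$$

Lemma 1 gives $\mathcal L\log\|e\|^2\le-2\lambda_3+C\|\Pi e\|^2/\|e\|^2$. Lemma 2 and $|\mathcal L\log J|\le C$ give $\mathcal L\log(FJ^{3/4})\le C-\beta\gamma$. For small fixed $\theta>0$, the function
$$\psi=\frac{\|e\|^2}J\,(FJ^{3/4})^\theta$$
is therefore $\gamma$-regular, homogeneous of degree $0$, and satisfies
$$\psi\ge\beta(\|e\|/\rho)^{\theta/2},\qquad \mathcal L\log\psi\le-\beta\gamma+C\|\Pi e\|^2/\|e\|^2.$$
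When $\|e\|/\rho$ is large, either $\|e\|/\|\Pi e\|$ or $\gamma$ is large. Hence $\mathcal L\log\psi\le-\beta\gamma$ whenever $\|e\|/\rho\ge K$, for some constant $K$.

Put $U=\psi^q\|e\|^{-2\alpha}$. By the chain rule,
$$\mathcal LU/U\le q\,\mathcal L\log\psi+C(q^2\gamma+\alpha).$$
Choose $q>0$ small, and then $\alpha\le q\theta/10$ small. The lower bound on $U$ holds, and $\mathcal LU\le-\beta\gamma U$ when $\|e\|/\rho\ge K$. On the remaining cone, homogeneity and compactness give $|\mathcal LU|+\gamma U\le C\|e\|^{-2\alpha}$. □

## APPENDIX E
## AVERAGING LEMMAS

These lemmas hold for every $k\ge1$. They use Gordin's martingale decomposition [14] and Kushner's perturbed test functions [15]. Define
$$G_t=\sum_{j\ge0}\mathrm E_tA_{t+j},\qquad M_t=A_t+G_{t+1}-G_t. \tag{E.1}$$
Both are bounded functions of the input alone, and $\mathrm E_tM_t=0$.

**Lemma 4.** *Let $Pe^*=0$ and $\Sigma=R+\Gamma(e^*)+Re^*e^{*T}R$, so that $\Sigma=R$ when $e^*=0$. Let $f$ be $\gamma$-regular, let $\epsilon\in(0,1/2)$, and put $\bar e_t=e_t-c_tG_te_t$. There are an open ball $\mathcal N$ about $e^*$, a constant $C$, and an adapted process $\hat f_t$ such that, whenever $e_t\in\mathcal N$,*
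$$\mathrm E_t[\hat f_{t+1}1_{\mathcal B_t}]\le\hat f_t+c_t\big[\mathcal L_\Sigma f+(\epsilon\gamma+C\|e^*\|^2)f\big](\bar e_t).$$
*In that case the ratios $\hat f_s/f(e_s)$, $f(\bar e_s)/f(e_s)$ and $\|\bar e_s\|/\|e_s\|$ are within $\epsilon$ of one for $s=t$ and, on $\mathcal B_t$, for $s=t+1$.*

*Proof:* Here $o(1)$ denotes a quantity that tends to zero uniformly with the radius of $\mathcal N$. In $\mathcal N$ we have $\rho=o(1)$ and $\ell\ge\beta\rho^{3/2}$. Let $Z=1+|z_t|$. Then
$$\mu_t-c_t=O(c_t^2),\qquad e_{t+1}-e_t=O(c_tZ),\qquad c_{t+1}-c_t=O(c_t\rho_tZ^2).$$
Substituting (E.1) into (A.1), we obtain
$$d_t:=\bar e_{t+1}-\bar e_t=c_t\big(-R\bar e_t+x_tz_t-M_te_t+O(\rho_t\|e_t\|Z^3)\big).$$
On $\mathcal B_t$, the points $e_t,\bar e_t,e_{t+1},\bar e_{t+1}$ are within $C\rho_t^{7/4}=o(\ell)$ of one another. On their convex hull, $f$ and $\rho$ vary by a factor $1+o(1)$, and $\gamma$ by a bounded factor.

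The event $\mathcal B_t$ is symmetric in $z_t$, and is conditionally independent of $(x_t,M_t)$. Therefore
$$\begin{aligned}\mathrm E_t[d_t1_{\mathcal B_t}]&=c_t\big(-R\bar e_t+O(\rho_t\|e_t\|)\big),\\ \mathrm E_t[d_td_t^T1_{\mathcal B_t}]&=c_t^2(\Sigma_t+o(1)),\qquad \mathrm E_t\|d_t\|^3\le Cc_t^3,\end{aligned}$$
where $\Sigma_t=\mathrm E_t[x_tx_t^T+M_te^*e^{*T}M_t]+Re^*e^{*T}R$. Taylor's formula and (A.2) give, with functions on the right evaluated at $\bar e_t$,
$$\begin{aligned}\mathrm E_t[(f(\bar e_{t+1})-f(\bar e_t))1_{\mathcal B_t}]={}&c_t\mathcal L_\Sigma f+\tfrac12c_t^2\mathrm{Tr}\big((\Sigma_t-\Sigma)\nabla^2f\big)\\&+c_tf\big(O(\|e_t\|\sqrt\gamma)+o(1)\gamma\big).\end{aligned} \tag{E.2}$$
The cubic remainder is included in the last term, because $c_t/\ell=o(1)$. Young's inequality bounds the whole second line by $c_tf(\epsilon\gamma/3+C\|e^*\|^2)$.

It remains to remove $\Sigma_t-\Sigma$. Since $\sum_{j<N}M_{t+j}=S_{t,N}+O(1)$, martingale orthogonality and (A2)–(A3) show that
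$$\Theta_{t,N}=\frac1N\sum_{j=1}^N\mathrm E_t[\Sigma_{t+j}-\Sigma]$$
tends to zero uniformly as $N\to\infty$. For fixed $N$, the matrix $K_t=\sum_{j=0}^{N-1}(1-j/N)\mathrm E_t[\Sigma_{t+j}-\Sigma]$ is bounded and satisfies
$$\mathrm E_tK_{t+1}-K_t=\Theta_{t,N}-(\Sigma_t-\Sigma).$$
Set
$$\hat f_t=f(\bar e_t)+\tfrac12c_t^2\mathrm{Tr}\big(K_t\nabla^2f(\bar e_t)\big)$$
when $\bar e_t\in\mathcal O$, and $\hat f_t=0$ otherwise. The added term is $O(c_t\gamma f)=o(f)$.

By (A.2), the matrix $c_t^2\nabla^2f(\bar e_t)$ changes by $o(1)c_t\gamma f$ in one step on $\mathcal B_t$. Passing from $f(\bar e_t)$ to $\hat f_t$ in (E.2) therefore replaces $\Sigma_t-\Sigma$ by $\Theta_{t,N}$, with an additional error $o(1)c_t\gamma f$. Choose $N$ large and then $\mathcal N$ small. The claim follows, since $\hat f_t\Pr_t(\mathcal B_t)\le\hat f_t$. □

**Lemma 5.** *Let $\xi_t=\sqrt t\,e_t$. If $t_j\to\infty$ and $\xi_{t_j}\Rightarrow\nu$, then the processes $s\mapsto\xi_{\lfloor t_j\exp(s)\rfloor}$ converge in law to the solution of (5) with initial law $\nu$.*

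*Proof:* Equation (5) has polynomial coefficients and $\mathcal AV\le V$, so it is well posed on $\mathbb R^L$. We use the diffusion approximation theorem [16, Ch. 7, Theorem 4.1]. It requires two properties, on bounded time intervals and up to exit from any fixed ball. First, the largest jumps of the process, its drift and its predictable quadratic variation must vanish in mean square. Second, the drift and predictable quadratic variation must be uniformly close in probability to the time integrals of the limiting coefficients.

While $\xi_t$ is bounded,
$$\xi_{t+1}-\xi_t=\frac1t\Big(\frac12I-c(\xi_t)x_tx_t^T\Big)\xi_t+O(t^{-2})+\sqrt{t+1}\,\mu_tx_tz_t .$$
Conditionally on the input, the last term is a martingale difference with covariance $c(\xi_t)^2x_tx_t^T/t+O(t^{-2})$. The first property follows from Gaussian tails.

For the second, it suffices to show that the stopped partial sums of $\sum_{t\ge t_j}t^{-1}g(\xi_t)A_t$ tend uniformly to zero for each polynomial $g$. Write $A_t=M_t+G_t-G_{t+1}$. By Doob's inequality, the supremum of the martingale part has second moment $O(1/t_j)$. The stopped increments of $g(\xi_t)$ have mean absolute value $O(t^{-1/2})$, so summation by parts bounds the remaining part by $O(t_j^{-1/2})$ in mean. □

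## APPENDIX F
## RECURRENCE LEMMA

**Lemma 6.** *For every $k\ge1$, almost surely either $\sum c_t<\infty$ or $\liminf\|e_t\|=0$.*

*Proof:* Put $\eta_t=\min(c_t,1)\asymp\mu_t$ and $a_t=x_t^Te_t$. By (A2), there is $N$ with $\mathrm E_t[x_{t+N-1}x_{t+N-1}^T]\succeq R/2$. By (A1), every vector $v$ known at time $t$ then satisfies
$$\Pr{}_t\big(|x_{t+N-1}^Tv|\ge\beta\|v\|\big)\ge\beta. \tag{F.1}$$

*Energy balance.* Sums and products below run over $t\le s<t+N$. Let $\mathcal D=\sum\mu_sa_s^2$. Since $\mu_s\|x_s\|^2\le1$, (A.1) gives
$$\mathrm E_t\|e_{t+N}\|^2\le\|e_t\|^2-\mathrm E_t\mathcal D+\mathrm E_t\mathcal I,\qquad\mathcal I=\sum\mu_s^2\|x_s\|^2\le C_0,$$
and also
$$\eta_{s+1}\le C\eta_s(1+z_s^2+\mu_sa_s^2). \tag{F.2}$$
If $\mathcal D>2C_0$, then $\mathcal I\le\mathcal D/2$. Otherwise (F.2) gives $\mathcal I\le C\eta_t^2\prod(1+z_s^2)^2$. Thus
$$\mathrm E_t\|e_{t+N}\|^2\le\|e_t\|^2-\tfrac12\mathrm E_t\mathcal D+C\eta_t^2. \tag{F.3}$$

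*Lower bound on $\mathcal D$.* Consider the event that, for each $s$ in the block, $1\le|z_s|\le2$ and
$$z_s(Px_s)^T(Pe_s-\mu_sa_sPx_s)\ge0.$$
Given the past and the entire input, it has probability at least $\Pr(1\le z_0\le2)^N$. On this event, by Cauchy–Schwarz,
$$\rho_{s+1}^2\ge\|Pe_s-\mu_sa_sPx_s\|^2+\mu_s^2\|Px_s\|^2\ge\frac{\rho_s^2}{1+a_s^2}.$$
Hence $\mathcal D\ge\beta\eta_tS$, where $S=\sum a_s^2/b_s$ and $b_s=\prod_{t\le j<s}(1+a_j^2)$. From $a_s^2\le Sb_s$ we get $b_{s+1}\le(1+S)b_s^2$. Therefore $a_*=\max_s|a_s|$ satisfies $a_*^2\le S(1+S)^{2^N}$.

Intersect this event with the event in (F.1) for $v=e_t$. The intersection has conditional probability at least $\beta$. On it,
$$\beta\|e_t\|\le a_*+C(2+a_*)\sum\mu_s\le C(a_*+\eta_t).$$
The last step uses $\mu_s\le C$ if $a_*\ge1$, and (F.2) if $a_*<1$. It follows that
$$\mathrm E_t\mathcal D\ge\eta_t\,\Psi(\|e_t\|-C\eta_t)$$
for a deterministic nondecreasing function $\Psi\ge0$ that is positive on $(0,\infty)$ and unbounded.

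*Return to a small ball.* Fix $\epsilon>0$. By the last bound and (F.3), there is $K$ such that
$$\mathrm E_t\|e_{t+N}\|^2\le\|e_t\|^2-\beta\eta_t$$
unless $e_t$ lies in $\{\|e\|<\epsilon\}$ or in the compact set $\mathcal K=\{\|e\|\le K,\ \rho\ge1/K\}$. Apply supermartingale convergence from each starting time, along steps of length $N$. On the event $\sum c_t=\infty$, it shows that one of these two sets is visited infinitely often.

Suppose $e_t\in\mathcal K$. Apply (F.1) successively $L$ times, each time to a unit vector orthogonal to the inputs already selected. With probability at least $\beta$, the vectors $x_{t+N-1},\dots,x_{t+LN-1}$ have determinant at least $\beta$ in absolute value.

For such an input block, choose scalars $g_s$, $t\le s<t+LN$, with $\|e_t+\sum g_sx_s\|<\epsilon$ and with every partial sum outside $\ker P$. This is possible because the latter conditions exclude only finitely many proper affine subspaces. The noise values $z_s=a_s+g_s/\mu_s$ produce this path. So $\|e_{t+LN}\|<\epsilon$ has positive probability given $e_t$ and the input.

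By Fatou's lemma, this probability is lower semicontinuous in $e_t$ and the input block. These range over a compact set, so it is bounded away from zero. By Lévy's zero–one law, infinitely many visits to $\mathcal K$ imply infinitely many visits to $\{\|e\|<\epsilon\}$. Since $\epsilon$ is arbitrary, the lemma follows. □
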